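# The Exact Limit of Capacity Collapse: Feature Rank and the Holonomy of Gradient Learning, with Application to Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistically Meaningful Geometry (SMG) proposes that a well-chosen connection confines the training of an over-parameterized model to a leaf whose dimension does not grow with the number of weights. We determine exactly how far such a collapse can go, for every real-analytic model with scalar or vector outputs. We allow every gradient rule with finite memory, including gradient flow in any Riemannian metric, natural gradient, momentum and the Adam flow. The answer is a sequence of integers $\rho_n$, the *feature ranks*, which depend only on the model. From a generic state, every rule trained on $n\ge2$ generic inputs can reach a set of predictors of dimension at least $\rho_n$. One explicit rule attains this bound for all $n$. In particular, we characterize the models that admit path-independent training. For smooth fully connected networks we compute $\rho_n$ and find that no rule confines training better than Euclidean gradient flow. For a Transformer with $L$ blocks, model dimension $D$ and feed-forward width $m\ge D$, two examples already give dimension at least $(2L-1)mD$ under every rule.

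**Key Phrases:** Statistical Fiber Bundles; Ehresmann Connection; Holonomy; Capacity Collapse; Feature Rank; Representer Theorem; Data-Dependent Conservation Laws.

---

## 1. Introduction: Capacity Collapse and the Price of Learning Features

### 1.1 The Question Behind the Integrability Hypothesis

Cheng, Niu, Tong and Yau [1] describe learning as horizontal motion in a fiber bundle. Their Capacity Collapse Theorem assumes that the horizontal distribution is integrable, so that training stays on one low-dimensional leaf. They suggest testing architectures for this property.

We study the question for finitely many weights, with the training outputs as the quantities that the data can verify. Integrability is more than the programme needs. A curved connection would serve equally well if its holonomy were small. The underlying question is therefore:

> *Given a model, and complete freedom to design the geometry of training, how small can the set of reachable predictors be made?*

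This paper answers that question for generic states and datasets. No result of [1] is used in the proofs.

### 1.2 What Is the Capacity Law? A Snapshot

Let $f_x(\theta)\in\mathbb R^k$ be the output at input $x$ and weights $\theta\in\mathbb R^W$. Expand the gradients of its components as

$$\nabla f^c_x(\theta)=\sum_{j=1}^{\rho}\lambda^c_j(\theta,x)\,\alpha_j(\theta,x),\qquad \alpha_j(\theta,x)=\sum_{l=1}^{N}a_l(x)\,\alpha_{jl}(\theta).\tag{1}$$

The vectors $\alpha_j$ are linear in a finite list of *fixed* features $a_l(x)$. The list may be as long as we like, and the scalar multipliers $\lambda_j^c$ are unrestricted. The least possible $\rho$ is the **feature rank**. For such a shortest expansion, $\rho_n$ is the generic dimension of the span of the vectors $\alpha_j(\theta,x_i)$ over $n$ inputs.

The **capacity** of a training rule is the local dimension of the set of predictors that it can reach on a given set of inputs. Our main result, Theorem 4, states that for every analytic model and every $n\ge2$,

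$$\min_{\text{gradient rules}}\ (\text{generic capacity on $n$ inputs})\;=\;\rho_n .$$

| Model | Least possible capacity on $n\ge2$ inputs |
|---|---|
| Generalized linear, or polynomial in the weights | the number of independent training outputs |
| Fully connected, input dimension $d$, first width $m_1$ | $W-m_1\max(d+1-n,0)$ |
| Transformer | at least $(2L-1)mD$ |

The lower bound says that two examples suffice to turn the multipliers in (1) into independent controls. Its proof computes no Lie bracket explicitly. We attach to each state a field of functions of the input and show that training cannot change this field. Hence any constraint obeyed by training can be written with fixed features.

### 1.3 An Evaluation Against Earlier Work

**Beyond mirror descent.** Mirror flow is gradient flow in a Hessian metric [2]. Li, Wang, Lee and Arora [3] study the reachable sets of training, show that commuting parametrizations give mirror flows, and prove a necessary bracket condition. Azulay et al. [4] enlarge the class by time warping. Vardi and Shamir [5] rule out implicit regularizers for a ReLU neuron. These results concern the existence of a potential for given dynamics. We allow holonomy of any size and minimize it over the dynamics.

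**Beyond data-independent conservation laws.** Marcotte, Gribonval and Peyré [6] count conservation laws through the Lie algebra of training gradients, and we adopt this tool. Their programme has been extended to momentum, to non-Euclidean flows and to modern architectures [7–10]. The laws in those works hold for all datasets at once. Capacity is governed by the constraints valid for *one* finite dataset, which can be far more numerous.

**Beyond representer theorems.** A representer theorem [11] confines a solution to the span of fixed features of its training inputs. We prove a dynamical converse. The role of finite memory recalls the Darmois–Koopman–Pitman theorem [12]; see [13] for a recent counterpart on order-invariant online learning.

### 1.4 Outline of the Paper

Section 2 defines gradient rules and capacity, and Section 3 develops the feature rank. Section 4 proves the lower bound. Section 5 constructs the optimal rule and derives the law. Section 6 treats deep networks and Transformers. Section 7 records what remains open.

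## 2. The Core Framework: Models, Gradient Rules and Capacity

### 2.1 The Model and Its Base Manifold

**Assumption 1.** The sets $\Theta\subset\mathbb R^W$ and $X\subset\mathbb R^d$ are open and connected. The model $f=(f^1,\dots,f^k):\Theta\times X\to\mathbb R^k$ is real analytic and not constant in $\theta$.

The letters $x$ and $y$ both denote inputs. The symbols $\nabla$ and $\partial_i$ denote Euclidean derivatives in $\theta$. Let $\mathcal O$ be the ring of analytic functions on $X$, and let $\mathbb M$ be its field of fractions. All subfields of $\mathbb M$ are understood to contain $\mathbb R$. We often use the fact that a nonzero analytic function on a connected open set vanishes only on a null set.

Define $J_\theta:\mathbb R^W\to\mathcal O^k$ by $J_\theta v=\sum_iv_i\,\partial_if(\theta,\cdot)$, and put

$$\mathcal T_\theta=\operatorname{im}J_\theta,\qquad \mathcal V_\theta=\ker J_\theta .$$

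Thus $\mathcal T_\theta$ is the space of tangent features and $\mathcal V_\theta$ is the space of gauge directions. The complement $\mathcal V_\theta^\perp$ is spanned by all the gradients $\nabla f_x^c(\theta)$. Let $p$ be the maximal rank of $J_\theta$, and call $\theta$ *regular* if this rank is attained.

Near a regular point, choose $p$ of the functions $f^c_x$ with independent gradients. They define a submersion $q$ onto an open set $\mathcal B\subset\mathbb R^p$, with $\ker dq=\mathcal V$. On a small neighbourhood, $f$ factors through $q$. So $\mathcal B$ is the local manifold of predictors, and $\mathcal T_\theta$ depends only on $q(\theta)$.

A *dataset* is a tuple $S=(x_1,\dots,x_n)\in X^n$. Its training outputs are $\pi_S(\theta)=(f_{x_1}(\theta),\dots,f_{x_n}(\theta))$. We write $b_n\le nk$ for the maximal rank of $d\pi_S$, over all $\theta$ and $S$.

### 2.2 Gradient Rules

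A rule has a state $s$, made of the weights and possibly a memory. Each example supplies vector fields along which the state can move.

**Definition 1 (Gradient Rule).** A *gradient rule* consists of the following data.

1. A finite-dimensional smooth manifold $\mathcal M$, with a submersion $\varpi$ from $\mathcal M$ into the regular weights. We write $\theta=\varpi(s)$.
2. Finitely many vector fields $V^j_x$ on $\mathcal M$, smooth in $(s,x)$. In local coordinates, at each fixed $s$, the fields and all their $s$-derivatives are analytic in $x$.
3. A continuous matrix field $P(s)$ with $\xi\cdot P(s)\xi>0$ for all $\xi\ne0$.

Let $\mathcal D_S(s)$ be the span at $s$ of the fields $V^j_{x_i}$ and all their iterated Lie brackets. Let $\mathcal G_S(s)=d\varpi\,\mathcal D_S(s)$ be its weight component. We require that, for every $s$, every $c$ and almost every $x$,

$$P(s)\nabla f^c_x(\theta)\in\mathcal G_{(x)}(s).\tag{2}$$

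Condition (2) says that training on one example can move the weights along its preconditioned gradient. The memory may have any finite size, and its update may depend on the input in any analytic way.

**Example 1 (Connections).** For a smooth Riemannian metric $g$ on the regular weights, take $P=g^{-1}$ and the fields $\pm g^{-1}\nabla f^c_x$. Their span over $S$ is the $g$-orthogonal complement of $\ker d\pi_S$. This is the horizontal space of the metric Ehresmann connection.

Mirror flows are of this form, and so is natural gradient. For the latter, take the Fisher–Rao form of a compactly supported input density with Gaussian output noise, and add the orthogonal projection onto $\mathcal V_\theta$.

**Example 2 (Adam and Momentum).** The Adam flow has state $(\theta,\mu_1,\mu_2)$, with $\mu_2>0$ entrywise, and equations

$$\dot\theta=-P\mu_1,\qquad \dot\mu_1=\beta_1(G-\mu_1),\qquad \dot\mu_2=\beta_2(G\odot G-\mu_2).$$

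Here $P=\operatorname{diag}(\epsilon+\sqrt{\mu_2})^{-1}$ and $G=\sum_cu_c\nabla f^c_x$, where $u$ is the derivative of the loss in the output. Take the fields given by $u=0$ and by the signed coordinate vectors. Their linear span contains $(0,\nabla f_x^c,0)$. The bracket of this field with the $u=0$ field has weight component $\pm P\nabla f_x^c$, so (2) holds. Momentum is the same with $P=I$ and no $\mu_2$.

### 2.3 Capacity and Holonomy

**Definition 2 (Capacity).** The capacity of a rule at the state $s$ on the dataset $S$ is

$$\operatorname{cap}(s,S)=\dim J_\theta\,\mathcal G_S(s).$$

For fixed $n$, a statement holds *generically* if it holds for every $s$ in some open dense set and, for each such $s$, for almost every $S\in X^n$. When the rule is analytic in $(s,x)$, the open sets in our proofs also have full measure.

We use two classical theorems on families of smooth vector fields.

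- **Orbit theorem** (Sussmann [14]). The points reached from $s$ by following the fields forwards and backwards form an immersed submanifold. Its tangent spaces contain the values of all iterated brackets.
- **Accessibility theorem** (Krener [15]). If the brackets span every tangent space, then the points reached from $s$ by forward motion, within any neighbourhood of $s$, form a set with nonempty interior.

These justify the name "capacity". The maxima over $S$ of $\dim\mathcal D_S(s)$ and of $\operatorname{cap}(s,S)$ are lower semicontinuous in $s$, so they are locally constant on an open dense set. By analyticity they are attained for almost every $S$. Generically, then, both ranks are constant near $s$. By the Frobenius and constant rank theorems, short training paths produce predictors in a submanifold of $\mathcal B$ of dimension $\operatorname{cap}(s,S)$. By accessibility, they fill a subset of it with nonempty interior.

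By (2) and the positivity of $P$, the training outputs have rank $b_n$ on this submanifold. The difference $\operatorname{cap}-b_n$ is the **holonomy dimension**. It counts the independent ways in which the history of training can alter the predictor while the training outputs stay the same. A rule is **flat** on $n$ inputs if $\operatorname{cap}=b_n$ generically.

**Remark 1.** For scalar outputs and the rules of Example 1, the labels can be held fixed. Wherever the residuals are nonzero, the square-loss gradients are nonvanishing multiples of the output gradients, and they generate the same $\mathcal D_S$. The full capacity is then realized by varying only the order and duration of training on each example.

## 3. Mathematical Foundations of the Feature Rank

### 3.1 Separable Relations

Call a function on $\Theta\times X$ *separable* if it is a finite sum $\sum_la_l(x)b_l(\theta)$ with analytic factors. Let $\mathbb K$ be the field of quotients of separable functions.

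**Definition 3 (Feature Rank).** The space of separable relations and the feature rank are

$$\mathcal Z=\Big\{Z\in\mathbb K^W:\ \sum_iZ_i\,\partial_if=0\Big\},\qquad \rho=W-\dim_{\mathbb K}\mathcal Z .$$

Equivalently, $\rho$ is the largest number of partial derivatives $\partial_if$ that are linearly independent over $\mathbb K$. Fix a basis $\alpha_1,\dots,\alpha_\rho$ of $\mathcal Z^\perp\subset\mathbb K^W$ with separable entries, and set

$$\mathcal C_S(\theta)=\operatorname{span}\{\alpha_j(\theta,x_i):j\le\rho,\ i\le n\},\qquad \rho_n=\max_{\theta,\ S\in X^n}\dim\mathcal C_S(\theta).$$

The maximum is attained almost everywhere. It does not depend on the basis, and $\rho_n\ge\rho_1=\rho$.

Each $\nabla f^c$ is orthogonal to $\mathcal Z$. Orthogonal complements commute with extension of the scalar field, so (1) holds with meromorphic multipliers $\lambda_j^c$. Conversely, suppose the gradients are combinations of $r$ separable vectors. Every element of $\mathbb K^W$ orthogonal to these vectors lies in $\mathcal Z$, so $\rho\le r$. Definition 3 therefore agrees with Section 1.2.

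**Example 3.** For $f_x=\sigma(a(x)\cdot\theta)$ we can take $\alpha_1=a(x)$. If $f$ is polynomial in $\theta$, its gradients are themselves separable. In both cases $\rho_n=b_n$.

### 3.2 Fixed Coefficients Create No New Relations

**Lemma 1 (Generic Relations Are Separable).** Let $F\subset\mathbb M$ be a countably generated field. There is a null set $E_F\subset\Theta$, membership in which depends only on $\mathcal T_\theta$, such that for $\theta\notin E_F$ and $z\in F^W$,

$$\sum_iz_i\,\partial_if(\theta,\cdot)=0\quad\Longrightarrow\quad z\cdot\alpha_j(\theta,\cdot)=0\ \text{ for all }j.\tag{3}$$

Moreover, $\mathcal C_S(\theta)\subset\mathcal V_\theta^\perp$ at every regular $\theta$.

*Proof.* Let $A\subset\mathcal O$ be a finite-dimensional subspace, and consider

$$\Gamma_\theta:A^W\to\mathcal O^k,\qquad z\mapsto\sum_iz_i\,\partial_if(\theta,\cdot).$$

The image is the span of the products $A\cdot\mathcal T_\theta$, so the rank depends only on $\mathcal T_\theta$. The rank equals its maximum $R$ outside a null set $E_A$.

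Fix $\theta_1\notin E_A$. Choose $R$ point evaluations of output components that are independent on the image of $\Gamma_{\theta_1}$. Composing them with $\Gamma_\theta$ gives a matrix that is analytic on $\Theta$ and has the same kernel as $\Gamma_\theta$ for $\theta$ near $\theta_1$.

Cramer's rule now gives analytic maps $Z:\Theta\to A^W$ whose values at $\theta_1$ span $\ker\Gamma_{\theta_1}$, and which satisfy $\Gamma_\theta Z(\theta)=0$ near $\theta_1$. This identity extends to all of $\Theta$. Each such $Z$ belongs to $\mathcal Z$, so $Z\cdot\alpha_j=0$ identically. This proves (3) for $z\in A^W$ and $\theta\notin E_A$.

Write the generators of $F$ as quotients of analytic functions, and list all the numerators and denominators. Let $A_\nu$ be spanned by the monomials of degree at most $\nu$ in the first $\nu$ of them. Every $z\in F^W$ has a multiple, by a nonzero element of $\mathbb M$, in some $A_\nu^W$. So we may take $E_F=\bigcup_\nu E_{A_\nu}$.

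The last assertion is the case $A=\mathbb R$, for which $E_A$ is the non-regular set. ∎

We also record a consequence of positivity:

$$J_\theta P(s)\ \text{ is injective on }\ \mathcal V_\theta^\perp .\tag{4}$$

Indeed, if $\xi\perp\mathcal V_\theta$ and $P\xi\in\mathcal V_\theta$, then $\xi\cdot P\xi=0$, so $\xi=0$.

## 4. Transport of Function Fields and the Universal Lower Bound

Fix a gradient rule, and regard the subspace $\mathcal D_{(x,y)}(s)$ as a function of $x$. The gradients that generate it may involve entirely new functions of $x$ as the state moves. We show that the subspace itself does not.

### 4.1 Changing the Point of Expansion

The first ingredient is a standard argument about fields of definition.

**Lemma 2 (Independence of the Base Point).** Let $B$ be a finite-dimensional space of analytic functions of $y\in X$, and let $H,Q\in\mathbb M\otimes_{\mathbb R}B$. Suppose that $Q(y_1)$ and $Q(y_2)$ are nonzero elements of $\mathbb M$. Then the Taylor coefficients of $H/Q$ in $y$ at $y_1$, and those at $y_2$, generate the same subfield of $\mathbb M$.

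*Proof.* Let $F$ be the field generated by the coefficients at $y_1$. Consider the equation

$$Q'\cdot(H/Q)-H'=0\quad\text{in }\mathbb M[[y-y_1]],$$

for unknown $H',Q'\in\mathbb M\otimes B$. This is a homogeneous linear system in finitely many unknowns, with coefficients in $F$. Its solution space is therefore spanned by solutions with $H',Q'\in F\otimes B$.

The pair $(H,Q)$ is a solution with $Q(y_2)\ne0$. Hence some solution over $F$ has $Q'(y_2)\ne0$. For this solution, $Q'H-H'Q$ has zero Taylor series at $y_1$. Since $X$ is connected, it vanishes identically. Thus $H/Q=H'/Q'$ at $y_2$, and the coefficients there lie in $F$. Exchanging the two points gives equality. ∎

### 4.2 The Transport Theorem

**Theorem 1 (Conservation of the Coefficient Field).** Suppose that $r(s)=\max_{x,y}\dim\mathcal D_{(x,y)}(s)$ is constant near $s_0$. For almost every $(y_1,\dots,y_p)\in X^p$, there are a coordinate neighbourhood $\mathcal U$ of $s_0$ and a countably generated field $F\subset\mathbb M$ with the following property.

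Let $\mathcal L$ be the orbit of $s_0$ under the fields $V^j_{y_i}$ restricted to $\mathcal U$. For every $s\in\mathcal L$, there are vectors with entries in $F$ whose values at $x$ span $\mathcal D_{(x,y_1)}(s)$ for almost every $x$.

*Proof.*

**Stage 1: Graph coordinates.** Put $r=r(s_0)$. Choose $r$ brackets, and an $r\times r$ minor $\delta(s,x,y)$ of their coordinate matrix, such that $\delta(s_0,\cdot,\cdot)\not\equiv0$. Choose $x_*$ with $\delta(s_0,x_*,\cdot)\not\equiv0$. Almost every tuple $(y_i)$ satisfies $\delta(s_0,x_*,y_i)\ne0$ for all $i$.

Take $\mathcal U$ so small that $r(s)=r$ on $\mathcal U$, and that $\delta(s,x,y)\ne0$ whenever $s\in\mathcal U$, $x$ is near $x_*$ and $y$ is near some $y_i$.

For $s\in\mathcal U$ and $\delta\ne0$, the chosen brackets span $\mathcal D_{(x,y)}(s)$. After reordering coordinates, this space is spanned by the columns of

$$\begin{pmatrix}I_r\\ e(s,x,y)\end{pmatrix},\tag{5}$$

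where each entry of $e$ is, up to sign, a minor divided by $\delta$. Let $F_i(s)\subset\mathbb M$ be the field generated by the entries of all the derivatives

$$x\longmapsto\partial_s^\beta\,\partial_y^\gamma\,e(s,x,y_i).$$

This field is countably generated.

**Stage 2: The field does not depend on $i$.** The coordinates of a bracket are polynomials in the $s$-derivatives of the fields $V^j_x$ and $V^j_y$. Each of these derivatives depends on only one of the two inputs. So at fixed $s$, every minor and every $s$-derivative of a minor is a finite sum of products $a(x)b(y)$.

Consequently, each entry of $\partial_s^\beta e(s,\cdot,\cdot)$ has the form $H/Q$ of Lemma 2, with $Q=\delta^{|\beta|+1}$. We have $Q(y_i)\ne0$ for every $i$. Applying the lemma to each entry and each $\beta$ gives

$$F_1(s)=\dots=F_p(s)=:F(s).$$

**Stage 3: The field $F_i$ is constant along the flows of the input $y_i$.** Fix $j$, and let $\varphi^t_y$ be the flow of $V_y^j$. Suppose that $s'=\varphi^t_{y_i}(s)$, with the connecting trajectory inside $\mathcal U$.

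For $(x,y)$ near $(x_*,y_i)$, the distribution $\mathcal D_{(x,y)}$ has constant rank on $\mathcal U$, is involutive, and contains $V^j_y$. It is therefore invariant under $\varphi_y^t$.

For $\tilde s$ near $s'$, let $\Lambda(\tilde s,y)$ be the Jacobian of $\varphi^t_y$ at $\varphi_y^{-t}(\tilde s)$, split into blocks as in (5). Invariance reads

$$e(\tilde s,x,y)=(\Lambda_{21}+\Lambda_{22}\tilde e)(\Lambda_{11}+\Lambda_{12}\tilde e)^{-1},\qquad \tilde e=e\big(\varphi_y^{-t}(\tilde s),x,y\big).\tag{6}$$

The inverse exists because both subspaces are graphs.

Neither $\Lambda$ nor $\varphi_y^{-t}$ depends on $x$. Differentiate (6) any number of times in $(\tilde s,y)$, and evaluate at $(s',y_i)$. The chain rule expresses every generator of $F_i(s')$ as a rational function, with real coefficients, of the generators of $F_i(s)$. These identities hold for $x$ near $x_*$, and hence in $\mathbb M$. So $F_i(s')\subset F_i(s)$, and reversing time gives equality.

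**Stage 4: Synthesis.** Any point of $\mathcal L$ is joined to $s_0$ by finitely many such trajectories. Stage 3 preserves the field along each trajectory, and Stage 2 lets us change $i$ between them. Thus $F(s)=F(s_0)$ for all $s\in\mathcal L$. Take $F=F(s_0)$. The columns of (5) at $y=y_1$ are the required vectors. ∎

### 4.3 Two Examples Release Every Learned Feature

**Theorem 2 (The Two-Example Theorem).** For every gradient rule there is an open dense set of states $s$ at which

$$P(s)\,\mathcal C_{(x)}(\theta)\subset\mathcal G_{(x,y)}(s)\tag{7}$$

for every pair $(x,y)$ that maximizes $\dim\mathcal G_{(x,y)}(s)$, and hence for almost every pair. Consequently, for each $n\ge2$, generically

$$P(s)\,\mathcal C_S(\theta)\subset\mathcal G_S(s)\qquad\text{and}\qquad\operatorname{cap}(s,S)\ge\rho_n .$$

*Proof.* Let $s_0$ be a state near which both $r(s)$ and $r'(s)=\max_{x,y}\dim\mathcal G_{(x,y)}(s)$ are constant. Such states form an open dense set. Put $\theta_0=\varpi(s_0)$ and $r'=r'(s_0)$.

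**Stage 1: Moving to weights that are generic for $F$.** Almost every tuple $(y_1,\dots,y_p)$ has three properties:

- Theorem 1 applies to it.
- Condition (2) holds at each $(s_0,y_i)$.
- The gradients $\nabla f^c_{y_i}(\theta_0)$ span $\mathcal V_{\theta_0}^\perp$.

Fix such a tuple, with its field $F$ and orbit $\mathcal L$. By the orbit theorem and (2), $d\varpi(T_{s_0}\mathcal L)$ contains $P(s_0)\mathcal V_{\theta_0}^\perp$. By (4), the map $q\circ\varpi$ from $\mathcal L$ to $\mathcal B$ is a submersion at $s_0$.

Near $\theta_0$, the null set $E_F$ of Lemma 1 is a union of fibres of $q$. It is therefore the preimage of a null subset of $\mathcal B$. It follows that there are states $s_\nu\in\mathcal L$ with $s_\nu\to s_0$ and $\varpi(s_\nu)\notin E_F$.

**Stage 2: The inclusion at these states.** Let $s=s_\nu$. By Theorem 1, there are vectors $v_1,\dots,v_r\in F^W$ whose values span $\mathcal G_{(x,y_1)}(s)$ for almost every $x$.

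Let $\ell\in F^W$ be orthogonal to all of them. By (2), $\ell\cdot P(s)\nabla f^c(\theta,\cdot)=0$ for every $c$. Thus $z=P(s)^{\top}\ell$ satisfies the hypothesis of (3), and we obtain

$$\ell\cdot P(s)\,\alpha_j(\theta,\cdot)=0 .$$

Such vectors $\ell$ span the orthogonal complement of $v_1,\dots,v_r$ in $\mathbb M^W$. Hence $P(s)\alpha_j(\theta,\cdot)$ lies in the $\mathbb M$-span of $v_1,\dots,v_r$. This is (7) for $y=y_1$ and almost every $x$.

**Stage 3: Passage to the limit.** For any brackets $Y_1,\dots,Y_{r'}$, consider the continuous function

$$(s,x,y)\longmapsto P(s)\alpha_j(\varpi(s),x)\wedge d\varpi\,Y_1\wedge\dots\wedge d\varpi\,Y_{r'} .$$

By Stage 2 it vanishes at $(s_\nu,x,y_1)$ for almost every $x$, because all $r'+1$ vectors lie in a space of dimension at most $r'$. By continuity it vanishes at $(s_0,x,y_1)$ for every $x$. Almost every $y_1$ can be used, so it vanishes at $(s_0,x,y)$ for all $x$ and $y$. Where $\dim\mathcal G_{(x,y)}(s_0)=r'$, this proves (7).

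**Stage 4: Datasets.** Pair each input of $S$ with another one and apply (7). This gives $P\mathcal C_S\subset\mathcal G_S$. Since $\mathcal C_S\subset\mathcal V_\theta^\perp$, statement (4) yields $\operatorname{cap}(s,S)\ge\dim\mathcal C_S(\theta)$. The right side equals $\rho_n$ for almost every $S$, once $\theta$ avoids a proper analytic subset. As $\varpi$ is a submersion, this last condition holds on an open dense set of states. ∎

The hypothesis $n\ge2$ is necessary. With one example and a scalar output, every rule of Example 1 has capacity at most one.

## 5. The Optimal Rule and the Exact Capacity Law

### 5.1 A Rule That Remembers Fixed Features

To match the lower bound, we store the accumulated multipliers against the fixed features and recover the weights from an implicit equation. The construction combines dual averaging [16] with the classical continuation method for Lagrange's equations.

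Write $\alpha_j=\sum_la_l(x)\alpha_{jl}(\theta)$ as in (1). Let $\Delta(\theta,x)=\det(\alpha_i\cdot\alpha_j)$, a nonnegative analytic function that is not identically zero. By Cramer's rule, the products $\Delta\lambda_j^c$ are analytic. Introduce a memory $\mu\in\mathbb R^{\rho\times N}$ and the map

$$\Psi(\theta,\mu)=\theta-\sum_{j,l}\mu_{jl}\,\alpha_{jl}(\theta).$$

**Definition 4 (The Representer Rule).** The state space consists of the pairs $(\theta,\mu)$ such that $\theta$ is regular, $\Delta(\theta,\cdot)\not\equiv0$, and $\partial_\theta\Psi$ has positive definite symmetric part. Put $P=(\partial_\theta\Psi)^{-1}$. The fields of the rule are $\pm V^c_x$, where $V_x^c$ is given by

$$\dot\theta=\Delta(\theta,x)\,P\,\nabla f^c_x(\theta),\qquad \dot\mu_{jl}=\Delta(\theta,x)\,\lambda^c_j(\theta,x)\,a_l(x).\tag{8}$$

The state space is open and contains $(\theta,0)$ for almost every $\theta$. The matrix $P$ also has positive definite symmetric part, so (8) is an analytic gradient rule. Its memory does not depend on $n$. The factor $\Delta$ is only a per-example learning rate. Where it is nonzero, a linear combination of the fields gives the descent equation $\dot\theta=-P\nabla(\text{loss})$.

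**Theorem 3 (The Representer Bound).** For the representer rule, $\operatorname{cap}(s_0,S)\le\rho_n$ at every state $s_0=(\theta_0,\mu^0)$ and every $S\in X^n$ with $\dim\mathcal C_S(\theta_0)=\rho_n$.

*Proof.* Along (8), the expansion (1) gives

$$\dot\Psi=\Delta\nabla f_x^c-\Delta\sum_j\lambda^c_j\alpha_j=0 .$$

Every point of the orbit of $s_0$ under the inputs in $S$ also has memory of the form $\mu_{jl}=\mu^0_{jl}+\sum_i\beta_{ij}\,a_l(x_i)$, with real $\beta_{ij}$. Substituting this into $\Psi(\theta,\mu)=\Psi(\theta_0,\mu^0)$ yields

$$\Psi(\theta,\mu^0)-\Psi(\theta_0,\mu^0)=\sum_{i,j}\beta_{ij}\,\alpha_j(\theta,x_i)\in\mathcal C_S(\theta).\tag{9}$$

Near $\theta_0$, the space $\mathcal C_S(\theta)$ has constant dimension $\rho_n$. It is the kernel of a smooth matrix $R(\theta)$ with $W-\rho_n$ independent rows. So (9) implies

$$R(\theta)\big(\Psi(\theta,\mu^0)-\Psi(\theta_0,\mu^0)\big)=0 .$$

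At $\theta_0$ the left side has derivative $R(\theta_0)P(s_0)^{-1}$, which is surjective. The equation therefore defines a submanifold of dimension $\rho_n$ near $\theta_0$. By the orbit theorem, $\mathcal G_S(s_0)$ lies in its tangent space. ∎

From empty memory, (9) becomes the representer formula $\theta-\theta_0\in\mathcal C_S(\theta)$.

### 5.2 The Synthesis

**Theorem 4 (The Exact Capacity Law).** Let $f$ satisfy Assumption 1 and let $n\ge2$. Every gradient rule has capacity at least $\rho_n$ generically. The representer rule has capacity exactly $\rho_n$ generically. The least possible holonomy dimension is therefore $\rho_n-b_n$.

*Proof.* Combine Theorems 2 and 3. ∎

### 5.3 Flatness and Conservation Laws

**Corollary 1 (Characterization of Path-Independent Learning).** A model admits a rule that is flat on $n\ge2$ inputs if and only if $\rho_n=b_n$. If $b_3=3k$, the following are equivalent.

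1. Some rule is flat on two inputs.
2. One rule is flat on $n$ inputs for every $n\ge2$.
3. The feature rank equals the output dimension: $\rho=k$.

*Proof.* The first assertion is Theorem 4. Write $\mathcal H_S$ for the span of the gradients $\nabla f^c_{x_i}$. By (1), $\mathcal H_S\subset\mathcal C_S$ almost everywhere.

If $\rho=k$, then $\mathcal C_{(x)}=\mathcal H_{(x)}$ almost everywhere. So $\rho_n=b_n$ for all $n$, and the representer rule gives statement 2. Statement 2 implies statement 1.

Under statement 1 we have $\mathcal C_{(x,y)}=\mathcal H_{(x,y)}$ almost everywhere. Since $b_3=3k$, almost every triple satisfies

$$\mathcal C_{(x)}\subset\mathcal H_{(x,y)}\cap\mathcal H_{(x,y')}=\mathcal H_{(x)} .$$

Hence $\rho=k$. ∎

**Corollary 2 (The Multipliers Are Free Controls).** Let $g$ be any smooth metric. Generically, $\mathcal D_S(\theta)$ equals the span at $\theta$ of the fields $g^{-1}\alpha_j(\cdot,x_i)$ and their iterated brackets. A smooth function near $\theta$ is conserved by horizontal training on $S$ if and only if it is conserved by each of these fields.

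*Proof.* Generically, every pair from $S$ has maximal rank throughout a neighbourhood of $\theta$, so (7) holds on that neighbourhood. Each $g^{-1}\alpha_j(\cdot,x_i)$ is then a combination of brackets of training gradients, with smooth coefficients. Conversely, where $\Delta(\cdot,x_i)\ne0$, formula (1) writes each training gradient as a smooth combination of the fields $g^{-1}\alpha_j(\cdot,x_i)$. Both assertions follow. ∎

### 5.4 Summary

Theorem 2 shows that no rule confines training more tightly than the fixed features allow. Theorem 3 shows that all of this confinement can be achieved at once. What remains, for a given architecture, is to compute its feature rank.

## 6. The Feature Rank of Deep Networks and Transformers

### 6.1 Generic Neurons Escape Every Fixed Feature Space

**Definition 5 (Admissible Activation).** An analytic function $\sigma:\mathbb R\to\mathbb R$ is *admissible* if $1,\sigma,\sigma'$ are linearly independent over the polynomials $\mathbb R[z]$.

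The logistic function, $\tanh$ and SiLU are admissible. In each case $1,\sigma,\sigma'$ are polynomials of degrees $0,1,2$, over $\mathbb R(z)$, in one transcendental function.

GELU, $\sigma(z)=z\Phi(z)$, is also admissible. A relation has the form $p_0+(zp_1+p_2)\Phi+zp_2\Phi'=0$. Letting $z\to-\infty$ gives $p_0=0$. Letting $z\to+\infty$ gives $zp_1+p_2=0$. Then $p_2=0$ and $p_1=0$.

Let $A\subset\mathcal O$ be finite-dimensional. We call a finite family of functions *independent over $A$* if it has no nontrivial linear relation with coefficients in $A$. If the family depends analytically on parameters in a connected open set, independence at one parameter implies independence at almost all.

**Lemma 3 (Independence of Neurons).** Let $\sigma$ be admissible and let $A\subset\mathcal O$ be finite-dimensional. Let $h$ be a vector-valued analytic function on $X$ whose values do not lie on one line through the origin. Then for almost all weight vectors $w_1,\dots,w_m$, the $2m+1$ functions

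$$1,\qquad\sigma(w_j\cdot h),\qquad\sigma'(w_j\cdot h)\qquad(j\le m)$$

are independent over $A$.

*Proof.* It suffices to find one such choice of weights. We add the neurons one at a time, each time enlarging $A$ by its products with the functions already chosen. This reduces the claim to $m=1$.

The direction of $h$ is not constant. So there are a point $x_*$ and a vector $v$ such that $t=v\cdot h$ satisfies $t(x_*)=0$ and $dt(x_*)\ne0$. Complete $t$ to analytic coordinates $(t,x')$ centred at $x_*$.

Suppose that the weight $\tau v$ fails for every real $\tau$. For $a$ in a basis of $A$, the Taylor coefficients at $x_*$ of

$$a,\qquad a\,\sigma(\tau t),\qquad a\,\sigma'(\tau t)$$

are polynomials in $\tau$. All maximal minors of the resulting coefficient matrix vanish for every $\tau$. These series are therefore linearly dependent over $\mathbb R[\tau]$, which gives

$$R_0+R_1\,\sigma(\tau t)+R_2\,\sigma'(\tau t)=0,\qquad R_0,R_1,R_2\in A[\tau]\ \text{ not all zero}.$$

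By extracting the coefficient of a suitable monomial in $x'$, we obtain a nontrivial relation of the same form with $R_0,R_1,R_2\in\mathbb R[[t]][\tau]$.

Give the monomial $t^i\tau^j$ the weight $i-j$. The series $\sigma(\tau t)$ and $\sigma'(\tau t)$ have weight zero. Hence the components of $R_0,R_1,R_2$ of any fixed weight $\kappa$ satisfy the relation on their own. The degree in $\tau$ is bounded, so each such component is $t^\kappa$ times a *polynomial* in $z=\tau t$. For some $\kappa$ these three polynomials are not all zero. This contradicts admissibility. ∎

### 6.2 Fully Connected Networks

Let $\bar x=(x,1)$, and define

$$z^1=K^1\bar x,\qquad z^{l+1}=K^{l+1}\big(\sigma(z^l),1\big),\qquad f=z^L\quad(L\ge2).$$

The widths are arbitrary, and $m_1$ denotes the first. The weights are the $W$ entries of the matrices $K^l$, biases included.

**Theorem 5 (Euclidean Gradient Flow Is Already Optimal).** For an admissible activation,

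$$\rho_n=W-m_1\max(d+1-n,\,0).$$

For $n\ge2$, Euclidean gradient flow attains this capacity generically. For $n\ge d+1$, every gradient rule has the full capacity $W$ generically.

*Proof.* Fix a finite-dimensional $A\subset\mathcal O$. For $Z\in A^W$ and a function $u(\theta,x)$, write $Zu=\sum_iZ_i\,\partial_iu$. For $l\ge2$,

$$Zz^l_i=ZK^l_{i,\mathrm{bias}}+\sum_j(ZK^l_{ij})\,\sigma(z_j^{l-1})+\sum_jK^l_{ij}\,(Zz_j^{l-1})\,\sigma'(z_j^{l-1}).\tag{10}$$

Write $z^{l-1}=K^{l-1}h$, where $h=\bar x$ if $l=2$ and $h=(\sigma(z^{l-2}),1)$ otherwise. The coefficients in (10) lie in the span of the products of $A$ with the entries of $h$ and their first derivatives in the weights. This finite-dimensional space depends only on $A$ and on the layers below $l-1$.

For almost all values of those layers, $h$ is nonconstant. Its last entry is $1$, so its values do not lie on a line through the origin. Apply Lemma 3 to the rows of $K^{l-1}$, and assume that all entries of $K^l$ are nonzero. For almost every $\theta$ and all $Z\in A^W$, we conclude that

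$$Zz^l=0\quad\Longrightarrow\quad ZK^l=0\ \text{ and }\ Zz^{l-1}=0 .$$

After clearing denominators, any element of $\mathcal Z$ takes its values $Z(\theta,\cdot)$ in some fixed $A^W$. Descending from $l=L$, we find that it is supported on the first layer, and that each of its rows is orthogonal to $\bar x$. Conversely, every element of $\mathbb K^W$ of this form is a relation.

Thus $\mathcal C_{(x)}$ is spanned by all directions in the layers $l\ge2$, together with $\mathbb R^{m_1}\otimes\bar x$. For generic inputs the vectors $\bar x_1,\dots,\bar x_n$ span a space of dimension $\min(n,d+1)$, which gives the formula.

Under Euclidean gradient flow, each row of $K^1$ moves within the span of the $\bar x_i$. Its capacity is therefore at most $\rho_n$. Theorem 2 gives the remaining assertions. ∎

### 6.3 Transformers

As in [1], the input is a sequence of continuous token embeddings, here in $\mathbb R^D$. Each of the $L$ blocks applies a residual multi-head softmax attention layer, followed by the tokenwise residual layer

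$$h\longmapsto h+U_l\,\sigma\big(K_l\,\mathsf n(h)\big),\qquad \mathsf n(h)=\frac{h}{\sqrt{\epsilon+|h|^2/D}} .$$

Here $K_l\in\mathbb R^{m\times D}$, $U_l\in\mathbb R^{D\times m}$ and $\epsilon>0$. The output is the final state of the last token. The number of heads, the mask and the sequence length are arbitrary.

**Theorem 6 (No Capacity Collapse for Transformers).** If $\sigma$ is admissible and $m\ge D\ge2$, then $\rho\ge(2L-1)mD$. Hence, for every gradient rule and every $n\ge2$, the capacity is generically at least $(2L-1)mD$, and the holonomy dimension is at least $(2L-1)mD-nD$.

*Proof.* We show that the derivatives of $f$ in the entries of $U_1,\dots,U_L$ and $K_2,\dots,K_L$ are independent over $\mathbb K$. It is enough to find, for each finite-dimensional $A\subset\mathcal O$, one $\theta$ at which they are independent over $A$. They are then independent over $A$ at almost every $\theta$, so every separable relation among them is zero.

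Set the output matrices of all attention layers to zero. The last token then evolves by

$$h_l=h_{l-1}+U_l\,\sigma(z^l),\qquad z^l=K_l\,\mathsf n(h_{l-1}),$$

where $h_0$ is its embedding. When all $U_l$ vanish we have $h_l=h_0$. So for almost all weights, none of the functions $\mathsf n(h_l)$ takes its values on one line through the origin. We may also assume that each $U_l$ has rank $D$ and no zero entry.

Let $Z$ have entries in $A$ and be supported on the chosen matrices. Suppose that $Zh_l=0$, that is,

$$Zh_{l-1}+(ZU_l)\,\sigma(z^l)+U_l\operatorname{diag}\big(\sigma'(z^l)\big)\,Zz^l=0 .$$

The coefficients of $1$, $\sigma(z^l_j)$ and $\sigma'(z_j^l)$ lie in a finite-dimensional space that depends only on $A$ and the earlier blocks. By Lemma 3, for almost every $K_l$,

$$Zh_{l-1}=0,\qquad ZU_l=0,\qquad Zz^l=0 .$$

The first equation gives $Z\,\mathsf n(h_{l-1})=0$. The third then gives $(ZK_l)\,h_{l-1}=0$.

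If $l\ge2$, each row $b\in A^D$ of $ZK_l$ therefore satisfies

$$b\cdot h_{l-2}+(b^{\top}U_{l-1})\,\sigma(z^{l-1})=0 .$$

Lemma 3, applied to $K_{l-1}$, gives $b^{\top}U_{l-1}=0$. Since $U_{l-1}$ has rank $D$, we get $b=0$.

Descending from $l=L$, we find that $Zh_L=0$ forces $Z=0$. This proves the bound on $\rho$. The rest follows from Theorem 2 and $b_n\le nD$. ∎

**Example 4 (A Large Transformer).** Take $L=96$, $D=12288$ and $m=4D$. Two training sequences have $24576$ output coordinates, so a flat leaf would have at most that dimension. Under the Fisher–Rao connection, and under every other gradient rule, the predictors reachable from these two sequences generically form a set of dimension greater than $1.15\times10^{11}$.

## 7. Conclusion and Future Research Directions

The feature rank is the exact limit of capacity collapse. Models whose gradients are governed by finitely many fixed features can be trained path-independently with finite memory, even when they are nonlinear in the weights. For the smooth networks of Section 6, the least possible capacity grows with the number of weights, and no connection changes this. A geometric explanation of their generalization must use more than the dimension of the set that training can reach.

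The law is local and generic, and it concerns dimension. Three questions lie outside it.

**Frontier 1: Approximate confinement.** A reachable set of large dimension may be very thin in most directions. Our theorems do not bound its widths, and they do not say that generalization fails.

**Frontier 2: Special states and memoryless rules.** Exceptional initial states may have smaller capacity. We have also not determined which models attain $\rho_n$ with a metric alone, as fully connected networks do.

**Frontier 3: Non-analytic and discrete inputs.** Lemma 2 uses analytic continuation across a connected input space. ReLU networks and finite vocabularies need a different argument.
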